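# Joint Strategy Fictitious Play With Ties and Vanishing Inertia

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider repeated games in which all players use Joint Strategy Fictitious Play (JSFP) with inertia. Marden, Arslan, and Shamma proved almost sure convergence to a pure Nash equilibrium in generalized ordinal potential games under two hypotheses: no player is ever indifferent between two actions, and the revision probabilities stay bounded away from 0 and 1. We remove the first hypothesis and replace the second by a sharp condition. If the revision probabilities lie in $[\varepsilon(t),1-\varepsilon(t)]$ with $\varepsilon(t)$ nonincreasing, then convergence is guaranteed in every finite generalized ordinal potential game if and only if $\sum_t\varepsilon(t)^\kappa/t=\infty$ for every positive integer $\kappa$. The algorithm is unchanged and tie-breaking is arbitrary. For constant $\varepsilon$, the convergence time has a polynomial tail bound, but its mean can be infinite. With fading memory, each such game admits convergence when forgetting is slow enough, but no forgetting rate in $(0,1)$ works for all of them. We apply the results to routing games in which ties cannot be perturbed away.**

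***Index Terms*—Fictitious play, finite improvement property, inertia, potential games.**

## I. Introduction

We consider a finite game that is played repeatedly by players who adapt to what they have observed [2], [3]. In Joint Strategy Fictitious Play (JSFP), a player keeps one number per action, namely the average utility that the action would have earned against the past play of the others. A player with inertia switches to an action with the highest average only with some probability. The rule needs little information and little computation, which makes it attractive when there are many players.

The basic convergence result is due to Marden, Arslan, and Shamma [1, Theorem 2.1]. They show that JSFP with inertia converges almost surely to a pure Nash equilibrium in a generalized ordinal potential game, provided that the game has no ties and the revision probabilities are bounded away from 0 and 1. A footnote in [1] offers strictness of all pure equilibria as an alternative to the absence of ties.

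The goal of this paper is to determine how much of these hypotheses is needed. We show that no hypothesis on ties is needed, and we find exactly how fast inertia may vanish. Inertia of order $1/\log\log t$ suffices in every generalized ordinal potential game, whereas inertia of order $(\log t)^{-c}$ fails in some such game for each $c>0$. The positive result follows from a statement about arbitrary finite games: play either settles at a pure equilibrium or traverses cycles of strict unilateral improvements infinitely often.

Our motivation comes from routing. If an odd number of drivers share two identical congestible roads, then no equilibrium is strict. If drivers care about the worst link on their route, then two routes through the same bottleneck are tied, and they remain tied when the link costs are perturbed.

We now review related work. Classical fictitious play converges in empirical frequencies in identical interest games [5], but ties can destroy its convergence even in a $2\times2$ game [6]. Monderer and Sela [7] related the switches of fictitious play to improvement paths. Berger [8] used this relation to prove convergence of alternating fictitious play in nondegenerate two-player ordinal potential games.

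Inertia yields convergence of actual play in weakly acyclic games when memory is finite or fading [3], [9]–[11], and experimentation enlarges this class further [12]. In those settings a bounded number of repetitions of one profile overwrites a player's memory, which is impossible under full averaging. Recent work on potential games also includes lower bounds for fictitious play that are exponential in the number of actions [13], and convergence rates to approximate equilibria for regret matching$^+$ [14]. To our knowledge, [1] has remained the strongest convergence result for full-memory JSFP with inertia.

From [1] and [3] we take the plan of using inertia to produce, after any history, a favorable continuation whose probability is bounded below. From [1] we also take the absorption property, and the observation that forced repetitions cost no probability and last at most a constant multiple of the elapsed time. The new ingredient is the treatment of players who want to switch at nearly the same time. Either a bounded number of delays separates them, or their utility differences are proportional on the profiles involved, in which case all of their moves are strict improvements.

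Section II defines the process and states the main results. Section III treats fading memory, Section IV treats routing, and Section V concludes. The main proofs are in the Appendix.

## II. JSFP With Inertia in Games With Ties

### A. Setup

A finite game has players $\mathcal P_1,\dots,\mathcal P_n$, finite action sets $Y_i$, and utilities $U_i:Y\to\mathbb R$, where $Y=Y_1\times\dots\times Y_n$. We write $y=(y_i,y_{-i})$. A *tie* is an equality $U_i(a,y_{-i})=U_i(b,y_{-i})$ with $a\ne b$.

An *improvement step* is a change of action by one player that strictly increases that player's utility. A sequence of successive improvement steps is an *improvement path*. A nonempty improvement path that returns to its starting profile is an *improvement cycle*. An *equilibrium* always means a pure Nash equilibrium, that is, a profile from which there is no improvement step.

*Definition 2.1 ([4]):* A game is a **generalized ordinal potential game** if some $\phi:Y\to\mathbb R$ strictly increases along every improvement step. It is an **ordinal potential game** if $\phi$ can be chosen so that, for every unilateral change of action, the changes in $\phi$ and in the mover's utility have the same sign (positive, zero, or negative). It is an **identical interest game** if $U_1=\dots=U_n$.

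Each of these classes contains the next. A finite game belongs to the first exactly when it has no improvement cycle [4].

### B. The Learning Process

The initial profile $y(0)$ is arbitrary. Let $\mathbf v^y$ be the point mass at $y$. For $t\ge1$, define

$$z(t):=\frac1t\sum_{\tau=0}^{t-1}\mathbf v^{y(\tau)},\qquad BR_i(t):=\arg\max_{a\in Y_i}\sum_{y\in Y}z^y(t)\,U_i(a,y_{-i}).\tag{1}$$

Player $\mathcal P_i$ is *satisfied* at stage $t$ if $y_i(t-1)\in BR_i(t)$, and *unsatisfied* otherwise. **JSFP with inertia** [1] consists of two rules.

1. A satisfied player repeats $y_i(t-1)$.
2. An unsatisfied player repeats $y_i(t-1)$ with probability $1-\alpha_i(t)$, and otherwise draws $y_i(t)$ from a distribution $\beta_i(t)$ supported in $BR_i(t)$.

Both $\alpha_i(t)$ and $\beta_i(t)$ may be arbitrary functions of the history $y(0),\dots,y(t-1)$. Given the history, the players randomize independently.

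*Assumption 2.1:* There is a deterministic nonincreasing sequence $\varepsilon(t)\in(0,1/2]$ such that, for all players, stages, and histories,

$$\varepsilon(t)\le\alpha_i(t)\le1-\varepsilon(t).$$

The setting of [1] corresponds to constant $\varepsilon(t)$.

*Proposition 2.1 ([1, Proposition 2.2]):* If $y(t)$ is an equilibrium and $y_i(t)\in BR_i(t)$ for all $i$, then $y(\tau)=y(t)$ for all $\tau\ge t$.

*Proof:* The action $y_i(t)$ is optimal against both $z(t)$ and $\mathbf v^{y(t)}$, and hence against their convex combination $z(t+1)$. So everyone is satisfied at stage $t+1$, and the hypotheses hold again. □

When these hypotheses hold, we say that play is *absorbed* at stage $t$.

### C. Convergence to Nash Equilibrium

The relevant condition on inertia is

$$\sum_{t=1}^{\infty}\frac{\varepsilon(t)^\kappa}{t}=\infty\quad\text{for every positive integer }\kappa.\tag{2}$$

It holds for constant $\varepsilon(t)$, and more generally when $\varepsilon(t)=(\log t)^{-o(1)}$. Our main result is the following.

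*Theorem 2.1:* Let $\varepsilon(t)\in(0,1/2]$ be nonincreasing.

1. If (2) holds, then in every finite generalized ordinal potential game, every JSFP with inertia process satisfying Assumption 2.1 converges to an equilibrium almost surely.
2. If (2) fails, then there are an identical interest game, with two actions per player and no ties, and an initial profile from which the process with $\alpha_i(t)=1-\varepsilon(t)$ fails to converge with positive probability.

Part 1 is a special case of a result for all finite games. Say that play *traverses an improvement cycle* during an interval of stages if the profiles played in that interval, with immediate repetitions deleted, form an improvement cycle.

*Theorem 2.2:* In any finite game, under Assumption 2.1 and (2), almost surely JSFP with inertia either converges to an equilibrium or traverses an improvement cycle during infinitely many disjoint intervals.

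Theorem 2.2 is proved in Appendix A, and part 2 of Theorem 2.1 in Appendix B. Theorem 2.2 also gives convergence in games that have no potential.

*Corollary 2.1:* Part 1 of Theorem 2.1 holds for every finite game that iterated deletion of strictly dominated actions reduces to a generalized ordinal potential game.

*Proof:* Suppose that play eventually stays in a product set on which action $a$ of $\mathcal P_i$ is strictly dominated. Then $a\notin BR_i(t)$ for all large $t$. Since (2) implies $\sum_t\varepsilon(t)=\infty$, the player almost surely abandons $a$ for good. By induction, play eventually stays in the reduced game, which has no improvement cycle. Now apply Theorem 2.2. □

### D. The Difficulty Caused by Ties

The proof in [1] arranges for every switch to increase the potential. With ties, a player's memory can force a switch that brings no present gain and undoes all previous progress.

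*Example 2.1:* Let $R>0$. Three players have actions $\{0,1\}$ and utilities

$$\begin{aligned}U_1(y)&=y_1\,[R(1-y_2)(1-y_3)-y_3],\\U_2(y)&=y_2\,[R(1-y_1)(1-y_3)-y_3],\\U_3(y)&=y_3\,(y_1+y_2-1).\end{aligned}$$

The improvement steps are exactly

$$110\to111\to\{101,\,011\}\to001\to000\to\{100,\,010\}.$$

This is therefore a generalized ordinal potential game, with equilibria $100$ and $010$.

After $y(0)=000$, both $\mathcal P_1$ and $\mathcal P_2$ are unsatisfied. If $\mathcal P_1$ moves alone, play reaches the equilibrium $100$. There $\mathcal P_2$ is indifferent, so no number of repetitions makes $\mathcal P_2$ satisfied. Play proceeds to $110$, where every generalized ordinal potential is smallest.

In this example, a delay at $100$ raises the cumulative utility of action 1 for $\mathcal P_1$ but not for $\mathcal P_2$. Full memory preserves the discrepancy, so that on the next return to $000$ the first player can move while the second is still satisfied. Appendix A shows how to create and use such discrepancies in an arbitrary game, with a number of delays that does not depend on the history.

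### E. Convergence Time

Let $T$ be the first stage from which $y(t)$ is constant and equal to an equilibrium, with $T=\infty$ if there is none.

*Theorem 2.3:* Let Assumption 2.1 hold with $\varepsilon(t)\equiv\varepsilon$.

1. In every finite generalized ordinal potential game there are $c,\theta>0$, depending only on the game and $\varepsilon$, such that $\mathbf{Pr}[T>t]\le c\,t^{-\theta}$ for all $t\ge1$.
2. For every $q>0$ there are a four-player identical interest game, with two actions per player and no ties, and an initial profile from which $\mathbf E[T^q]=\infty$.

Thus a polynomial tail bound is the best possible in general, and its exponent cannot be bounded below in terms of $\varepsilon$ and the size of the game alone. The two parts are proved in Appendices A and B, respectively.

## III. Fading Memory in Games With Ties

Fading memory JSFP with inertia [1] uses the same rules, with $z(t)$ in (1) replaced by

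$$z(0):=\mathbf v^{y(0)},\qquad z(t+1):=(1-\rho)z(t)+\rho\,\mathbf v^{y(t)},$$

where $0<\rho\le1$. Proposition 2.1 and its proof are unchanged. In generalized ordinal potential games without ties, the process converges for every $\rho$ [1, Theorem 3.1]. Here the hypothesis on ties cannot simply be dropped.

*Theorem 3.1:* Consider fading memory JSFP with inertia under Assumption 2.1 with $\varepsilon(t)\equiv\varepsilon$.

1. For every finite generalized ordinal potential game there is $\rho_0>0$, depending only on the game, such that play converges to an equilibrium almost surely whenever $\rho\le\rho_0$.
2. For every $\rho\in(0,1)$ there are a three-player generalized ordinal potential game and an initial profile from which play almost surely does not converge.
3. In every finite ordinal potential game, play converges to an equilibrium almost surely for every $\rho\in(0,1]$.

*Proof:* Part 1 is proved in Appendix A.

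For part 2, take Example 2.1 with $R=1/\rho$ and $y(0)=000$. Action 0 always pays 0. Let $x_i(t)$ be the utility of action 1 for $\mathcal P_i$ against $z(t)$. Then

$$x_i(t+1)=(1-\rho)x_i(t)+\rho\,U_i(1,y_{-i}(t)),\qquad x_i(t)\ge-1.$$

Call stage $t$ a *reset* if $y(t)=000$ and $x_3(t+1)<0$. Stage 0 is a reset. After any reset,

$$x_i(t+1)\ge\rho R-(1-\rho)>0,\qquad i=1,2.$$

While $y_3=0$, both $x_1$ and $x_2$ stay positive. Moreover, $x_3$ stays negative until a profile with $y_1=y_2=1$ has been played. Hence play almost surely reaches $110$. Repeating $110$ drives $x_3$ toward 1, so play almost surely moves on to $111$, with $x_3>0$.

While $y_3=1$, both $x_1$ and $x_2$ decrease toward $-1$. Moreover, $x_3$ stays positive until a profile with $y_1=y_2=0$ has been played. Hence play almost surely reaches $001$, with $x_1,x_2<0$. Repeating $001$ drives $x_3$ toward $-1$, so $\mathcal P_3$ almost surely moves to 0, and that stage is a reset. Thus $000$ and $111$ both occur infinitely often.

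For part 3, we adapt the argument of [1, Theorem 3.1]. Since $(1-\rho)^Q\to0$, there is a $Q$ such that, after any $Q$ consecutive plays of a profile $y$, every action in $BR_i$ is a best reply to $y_{-i}$ for every $i$. From any history, iterate the following operation. Let the current profile $y$ be repeated $Q$ times, and then distinguish three cases.

- If $y$ is not an equilibrium, let a player who is not best replying to $y$ move alone. This player is unsatisfied, and the move increases $\phi$.
- If $y$ is an equilibrium and someone is unsatisfied, let one such player move alone. The mover's utility is unchanged, and so is $\phi$.
- If $y$ is an equilibrium and everyone is satisfied, play is absorbed.

A player who has moved stays satisfied for as long as only equilibria are played, by the argument of Proposition 2.1. Hence the second case occurs at most $n$ times in a row. The first occurs at most $|Y|-1$ times in total. So from any history, play is absorbed within $Q':=(Q+1)(n+1)|Y|$ stages with probability at least $\varepsilon^{nQ'}$. Almost sure convergence follows. □

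## IV. Congestion Games and Bottleneck Routing

Let $\mathcal R$ be a finite set of roads, and let each action be a nonempty subset of $\mathcal R$. Road $r$ has cost $c_r(\sigma_r(y))$, where $\sigma_r(y)$ is its number of users. The *additive* and *bottleneck* utilities are, respectively,

$$U_i(y)=-\sum_{r\in y_i}c_r(\sigma_r(y))\qquad\text{and}\qquad U_i(y)=-\max_{r\in y_i}c_r(\sigma_r(y)).$$

*Proposition 4.1:* Under Assumption 2.1 and (2), JSFP with inertia converges to an equilibrium almost surely in every additive or bottleneck congestion game.

*Proof:* Additive games are ordinal potential games, by Rosenthal's potential [15]. Bottleneck games are known to have no improvement cycles [16], and we recall a short argument using the transformation of [17]. Rank the finitely many cost values in increasing order, and replace the value of rank $k$ by $(|\mathcal R|+1)^k$. A move that lowers a driver's largest cost then lowers the sum of that driver's new costs. An improvement cycle would therefore give one in an additive game. Theorem 2.1 applies in both cases. □

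Bottleneck games need the full generality of Theorem 2.1. Let two drivers choose between parallel roads $a$ and $b$, where either road costs more when shared than either road costs when used alone. Suppose the second driver must also cross a private bridge that costs more than all of these values. The cycle

$$(a,a),\ (b,a),\ (b,b),\ (a,b),\ (a,a)$$

alternates improvement steps with ties. The game thus has no ordinal potential, and none of its equilibria is strict. Both properties persist under all small perturbations of the road costs.

## V. Conclusion

JSFP with inertia converges in every finite game without improvement cycles, whatever ties the game has and however they are broken. Condition (2) is necessary and sufficient for this guarantee under Assumption 2.1. In the presence of ties, long memory matters: full memory always succeeds, while each fixed forgetting rate in $(0,1)$ fails in some game of the class.

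We have not optimized the constants $\theta$ and $\rho_0$, and the values given by the proof are very small. The necessity of (2) is shown with revision probabilities that tend to 1. We have not determined how fast they may tend to 0 when inertia stays bounded below.

## Appendix

### A. Proofs of the Convergence Results

We treat full and fading memory together. Fix $t_0\ge1$ and a history $y(0),\dots,y(t_0-1)$. For $t\ge t_0$, set

$$\mu(t):=\begin{cases}t&\text{for full memory},\\ \rho^{-1}(1-\rho)^{1+t_0-t}&\text{for fading memory with }\rho<1,\end{cases}$$

and $w(t):=\mu(t+1)-\mu(t)$. For $f:Y\to\mathbb R$, define the *score*

$$S_t(f):=\mu(t)\sum_{y\in Y}z^y(t)f(y).$$

It is linear in $f$. In both cases, direct substitution gives

$$S_{t+1}(f)=S_t(f)+w(t)f(y(t)),\qquad 1\le w(t)\le\frac{\mu(t)}{\mu(t_0)}.\tag{3}$$

The convergence results follow from one lemma.

*Lemma 6.1:* For every finite game there are integers $K,B\ge2$, depending only on the game, with the following property. If Assumption 2.1 holds and $\mu(t_0)\ge K$, then the history has a continuation $y(t_0),\dots,y(t_1-1)$ such that

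1. $\mu(t_1)\le B\mu(t_0)$;
2. its conditional probability is at least $(\varepsilon(t_1)^n/|Y|)^K$;
3. within it, play is absorbed or traverses an improvement cycle.

We first define the constants and the continuation. We then prove the lemma through four claims.

**Constants.** For a player $\mathcal P_i$ and $a,b\in Y_i$, let

$$d_i^{b,a}(y):=U_i(b,y_{-i})-U_i(a,y_{-i}).$$

This function does not depend on the coordinate $y_i$. Also, $a\in BR_i(t)$ if and only if $S_t(d_i^{b,a})\le0$ for all $b$. Let $\mathcal D$ be the set of all these functions, and let

$$\mathcal F:=\mathcal D\cup\{\,d(y)\,d'-d'(y)\,d\;:\;d,d'\in\mathcal D,\ y\in Y\,\}.$$

This is a finite set of functions on $Y$. Choose $0<m\le1\le M$ so that every nonzero value of every $f\in\mathcal F$ has absolute value in $[m,M]$. Put

$$\gamma:=\lceil M/m\rceil,\qquad L:=|Y|(|Y|+1),\qquad B:=3(1+\gamma)^L.$$

For $C>0$, put

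$$H(C):=\lceil|\mathcal F|(1+2C/m)\rceil,\qquad C^+:=C+BM^2\,(H(C)+n+1).$$

Finally, let $C_L:=1$, let $C_{k-1}:=(C_k^+)^+$ for $k=L,\dots,1$, and let

$$K:=L\,(n+2+2H(C_0)).$$

For $A\subseteq Y$, call stage $t$ **$(A,C)$-separated** if $|S_t(f)|>C$ for every $f\in\mathcal F$ that is not identically zero on $A$. Every stage is $(\emptyset,C)$-separated.

**Moves and holds.** We specify the continuation by choosing, at each stage $t$, a set of unsatisfied players who *move*. Each of them takes an action of largest $\beta_i(t)$-probability, and all other players repeat their actions. Any such choice has conditional probability at least

$$\varepsilon(t)^n/|Y|.\tag{4}$$

If everyone is satisfied, the probability is 1.

Suppose that $y(t-1)=y$. To *hold $y$ to level $C$* from stage $t$ means to let nobody move before the first stage $u\ge t$ at which

$$|S_u(f)|>C\quad\text{for all }f\in\mathcal F\text{ with }f(y)\ne0.$$

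The hold occupies stages $t,\dots,u-1$ and may be empty.

*Claim 6.1:* A hold to level $C$ occupies at most $H(C)$ stages.

*Proof:* Let $f(y)\ne0$. While $y$ is repeated, (3) shows that the score of $f$ moves monotonically in steps of size at least $m$. It therefore lies in $[-C,C]$ at no more than $1+2C/m$ stages. Together, the functions in $\mathcal F$ exclude at most $H(C)$ of the $H(C)+1$ candidates $u=t,\dots,t+H(C)$. □

**The continuation.** The continuation consists of at most $L$ consecutive rounds. It maintains a set $A$ of profiles, initially empty. Suppose round $k$ begins at stage $t$, and write $C=C_k$.

- *Step 1.* At stage $t$, all unsatisfied players move. Let $y:=y(t)$, so that $y_i\in BR_i(t)$ for all $i$. If $y$ is an equilibrium, play is absorbed and the construction stops. Otherwise, go to Step 2 if $y\in A$ and to Step 4 if $y\notin A$.
- *Step 2.* The profile $y$ is repeated until the first stage $s>t$ at which someone is unsatisfied. From stage $s$, hold $y$ to level $C^+$. Let $u\ge s$ be the stage that follows the hold.
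- *Step 3.* Starting at stage $u$, let exactly one unsatisfied player move per stage. As soon as a move produces a profile outside $A$, go to Step 4. If this does not happen, end the round once everyone is satisfied or $n$ moves have been made.
- *Step 4.* Hold the profile just played to level $C$, add it to $A$, and end the round.

Call a round *internal* if it ends in Step 3, and *enlarging* if it ends in Step 4. Let $t_1$ be the first stage after the construction.

*Claim 6.2:* The construction is finite and has properties 1 and 2 of Lemma 6.1. In particular, $w(\tau)\le B$ for $t_0\le\tau<t_1$.

*Proof:* In Step 2, $y$ is not an equilibrium, so some $d=d_i^{b,y_i}$ has $d(y)\ge m$. For $t\le\tau<s$ we have $y_i\in BR_i(\tau)$, and hence

$$0\ge S_\tau(d)\ge-M\mu(t)+m\,(\mu(\tau)-\mu(t)).$$

Thus $\mu(\tau)\le(1+\gamma)\mu(t)$. Since $w\ge1$, the stage $s$ is finite.

Call the stages $t+1,\dots,s-2$, if there are any, *free*. Everyone is satisfied at these stages, and together they multiply $\mu$ by at most $1+\gamma$. The other stages of a round are among $t$, $s-1$, at most $n$ stages of Step 3, and the stages of at most two holds. By Claim 6.1, the whole construction has at most $K$ stages that are not free. Property 2 follows from (4).

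By (3), any single stage multiplies $\mu$ by at most $1+1/\mu(t_0)\le1+1/K$. Therefore

$$\mu(t_1)\le(1+1/K)^K(1+\gamma)^L\mu(t_0)\le B\mu(t_0).$$

The bound on $w$ follows from (3). □

Consequently, each stage of the construction changes the score of each $f\in\mathcal F$ by at most $BM$.

*Claim 6.3:* Round $k$ begins at an $(A,C_{k-1})$-separated stage, where $A$ is the set at the beginning of the round. If the round reaches Step 3, then stage $u$ is $(A,C_k^+)$-separated.

*Proof:* The first statement holds for $k=1$, since $A=\emptyset$. Assume it for round $k$, and write $C=C_k$.

Suppose the round reaches Step 3, and let $f\in\mathcal F$ be not identically zero on $A$. If $f(y)\ne0$, the hold in Step 2 gives $|S_u(f)|>C^+$. If $f(y)=0$, then $|S_u(f)|=|S_t(f)|>C_{k-1}>C^+$, because only $y$ is played at stages $t,\dots,u-1$. This proves the second statement.

Unless the construction stops, the next round thus begins at most $n+H(C)$ stages after an $(A,C^+)$-separated stage. That stage is $u$ if Step 3 is reached, and $t$ otherwise. At the beginning of the next round, every $f\in\mathcal F$ that is not identically zero on $A$ therefore has a score of absolute value greater than

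$$C^+-BM(n+H(C))\ge C.$$

If a profile is added to $A$, the hold in Step 4 gives the required bound for every $f\in\mathcal F$ that is nonzero at that profile. This proves the first statement for round $k+1$. □

The next claim takes the place of the hypothesis on ties.

*Claim 6.4:* In an internal round, Step 3 contains at least one move, and each of its moves is an improvement step. Everyone is satisfied at the first stage after the round.

*Proof:* Consider round $k$, with $C=C_k$. Let $J$ be the set of players who are unsatisfied at stage $u$.

First, $J$ is nonempty. By the definition of $s$, some $d=d_i^{b,y_i}$ has $S_{s-1}(d)\le0<S_s(d)$. Hence $d(y)>0$, and so $S_u(d)>0$.

Next, we compare the utility differences of the players in $J$. Let

$$\mathcal G:=\{\,d_j^{b,y_j}:j\in J,\ b\in BR_j(u)\,\}.$$

Every $d\in\mathcal G$ satisfies $S_{s-1}(d)\le0<S_u(d)$. Only $y$ is played at stages $s-1,\dots,u-1$, and there are at most $H(C^+)+1$ such stages. Therefore

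$$d(y)>0\qquad\text{and}\qquad0<S_u(d)\le BM\,(H(C^+)+1).\tag{5}$$

For $d,d'\in\mathcal G$, the function $f:=d(y)d'-d'(y)d$ belongs to $\mathcal F$ and vanishes at $y$. Its score is thus the same at stages $t$ and $u$. By (5), $S_u(f)$ is a difference of two positive numbers, each at most $BM^2(H(C^+)+1)$. Hence

$$|S_t(f)|=|S_u(f)|\le BM^2\,(H(C^+)+1)<C_{k-1}.$$

Stage $t$ is $(A,C_{k-1})$-separated, so $f$ must be identically zero on $A$. It follows that there is a single function $g:A\to\mathbb R$, with $g(y)=1$, such that

$$d(y')=d(y)\,g(y')\qquad\text{for all }d\in\mathcal G\text{ and }y'\in A.\tag{6}$$

We now show that the best response sets do not change during Step 3. Since the round is internal, all profiles played in that step lie in $A$. If $d\in\mathcal D$ is identically zero on $A$, its score stays constant. Otherwise $|S_u(d)|>C^+>nBM$ by Claim 6.3, so its score keeps its sign for $n$ stages. Thus $BR_i(\tau)=BR_i(u)$ for all $i$, throughout Step 3 and at the stage after it.

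Consequently, players outside $J$ remain satisfied, and each player in $J$ is unsatisfied until moving and satisfied afterward. Step 3 therefore consists of exactly $|J|$ moves, one by each player in $J$, and it leaves everyone satisfied.

Finally, let $y=y^0,y^1,\dots,y^{|J|}$ be the successive profiles, all of which lie in $A$. Suppose that move $l$ takes $\mathcal P_j$ from $y_j$ to $b$, and let $d=d_j^{b,y_j}\in\mathcal G$. Since $d$ does not depend on coordinate $j$, we have $d(y^l)=d(y^{l-1})$. By (5) and (6), $g(y^l)=g(y^{l-1})$. This holds for every $l$, so $g$ equals 1 along the whole path. Therefore

$$U_j(y^l)-U_j(y^{l-1})=d(y^{l-1})=d(y)>0.\qquad\square$$

*Proof of Lemma 6.1:* By Claim 6.2, only property 3 remains. Suppose that the construction completes all $L=|Y|(|Y|+1)$ rounds without stopping in Step 1. At most $|Y|$ rounds are enlarging. Dividing the rounds into $|Y|+1$ blocks of length $|Y|$, we find $|Y|$ consecutive internal rounds.

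By Claim 6.4, nobody moves in Step 1 of a round that follows an internal round. Hence, after Step 1 of the first round in the block, every change of profile within the block is an improvement step. There are at least $|Y|$ such changes. The resulting improvement path visits some profile twice, so play traverses an improvement cycle. □

*Proof of Theorem 2.2 and of Theorem 2.1, part 1:* Let $N_k:=KB^k$ for $k\ge0$. Let $E_k$ be the event that, within stages $N_k,\dots,N_{k+1}-1$, play is absorbed or traverses an improvement cycle. Apply Lemma 6.1 with $t_0=N_k$ and $\mu(t)=t$. Given any history before stage $N_k$, the event $E_k$ has probability at least

$$p_k:=\big(\varepsilon(N_{k+1})^n/|Y|\big)^K.$$

Since $\varepsilon$ is nonincreasing,

$$\sum_{t=N_k}^{N_{k+1}-1}\frac{\varepsilon(t)^{nK}}t\le B\,\varepsilon(N_k)^{nK}.$$

So (2), with $\kappa=nK$, gives $\sum_kp_k=\infty$. For each $k_0$, the probability that no $E_k$ with $k\ge k_0$ occurs is at most $\prod_{k\ge k_0}(1-p_k)=0$. Hence infinitely many $E_k$ occur almost surely, which proves Theorem 2.2. A generalized ordinal potential game has no improvement cycle, so part 1 of Theorem 2.1 follows. □

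*Proof of Theorem 2.3, part 1:* Now $p_k=p:=(\varepsilon^n/|Y|)^K$ for all $k$, and $E_k$ implies $T<N_{k+1}$. Thus $\mathbf{Pr}[T\ge KB^k]\le(1-p)^k$. This gives the bound with $\theta=-\log(1-p)/\log B$. □

*Proof of Theorem 3.1, part 1:* Let $\rho_0:=1/(K+1)$. For $\rho\le\rho_0$ and every $t_0\ge1$, we have $\mu(t_0)=(1-\rho)/\rho\ge K$, so Lemma 6.1 applies. Its first property gives $(1-\rho)^{-(t_1-t_0)}\le B$, and hence $t_1-t_0\le(\ln B)/\rho$. From any history, play is therefore absorbed within $(\ln B)/\rho$ stages with probability at least $(\varepsilon^n/|Y|)^K$. Almost sure convergence follows. □

### B. Proofs of the Sharpness Results

Both results use one family of games, played with full memory. Fix integers $\kappa\ge1$ and $R\ge4$. There are $2\kappa+1$ players called *members* and one called the *outsider*, all with actions $\{0,1\}$. If exactly $j$ members choose a different action from the outsider, every player receives

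$$h(j):=\begin{cases}j,&0\le j\le\kappa,\\-1-R(2\kappa+1-j),&\kappa+1\le j\le2\kappa+1.\end{cases}$$

The function $h$ is injective, and a unilateral change replaces $j$ by $j\pm1$ or by $2\kappa+1-j\ne j$. Hence the game has no ties. Let $v$ be the outsider's action. Two facts follow directly from the formula.

- **(F1)** If all players choose $v$, then each member would gain 1 by switching, and the outsider would lose 1 by switching.
- **(F2)** If exactly $e<\kappa$ members choose $v$, then for every member action $1-v$ pays exactly $R$ more than action $v$. The outsider would gain $1+(R+1)e$ by switching.

By (F2), a small number of late movers does not separate the members' cumulative utilities.

The *lead* of action $v$ for $\mathcal P_i$ at stage $t$ is the integer

$$\sum_{\tau<t}\big[U_i(v,y_{-i}(\tau))-U_i(1-v,y_{-i}(\tau))\big].$$

We divide play into *epochs*. An epoch starts at a stage at which all players choose the same action $v$, the lead of $v$ has a common value $X\ge0$ for all members, and the lead of $v$ is nonnegative for the outsider. It lasts until the outsider next moves. We take $y(0)=(0,\dots,0)$, so that epoch 0 starts at stage 0 with $X=0$.

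A *hesitation* is a decision by an unsatisfied member to repeat an action. The *allowance* of an epoch is $a:=\kappa-1$ if $X\ge2(R+2)\kappa$, and $a:=0$ otherwise. In either case,

$$a<\kappa\qquad\text{and}\qquad(R+2)a\le X/2.\tag{7}$$

The epoch is *regular* if it contains at most $a$ hesitations. In both applications below, the revision probabilities are bounded below by a positive constant, and we assume this from now on.

*Claim 6.5:* Almost surely, a regular epoch is followed by another epoch, whose parameter $X'$ satisfies $X'+1\ge(R/2)(X+1)$.

*Proof:* Let the epoch start at stage $t$. By (F1), the unanimous profile is played for $X+1$ stages. At stage $t+X+1$, all members become unsatisfied. The lead of $v$ is then $-1$ for each member and at least $X+1$ for the outsider.

Consider the stages from $t+X+1$ on, while the outsider stays at $v$ and the allowance has not been exceeded. By induction, the members who play $v$ at such a stage are exactly those who hesitate there, so (F2) applies. The members' leads of $v$ all fall by $R$ per stage, and hence remain equal and negative. In particular, no member returns to $v$. After $\ell$ such stages, (F2) and (7) show that the outsider's lead of $v$ is at least

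$$X+1-\ell-(R+1)a\ \ge\ X/2+a+1-\ell.$$

The outsider is therefore satisfied as long as $\ell\le X/2+a+1$. In a regular epoch, all members have moved within the first $a+1$ of these stages.

The outsider's lead falls by at least 1 per stage, so the outsider almost surely moves, after some number $\ell>X/2+1$ of these stages. That move starts an epoch with action $1-v$ and $X'=1+R\ell\ge(R/2)(X+1)$. □

If epochs $0,\dots,k-1$ are regular, the parameter $X_k$ of epoch $k$ thus satisfies

$$X_k+1\ge(R/2)^k.\tag{8}$$

In particular, no member is unsatisfied in epoch $k$ before stage $(R/2)^k$.

*Proof of Theorem 2.1, part 2:* Choose $\kappa$ with $\sum_t\varepsilon(t)^\kappa/t<\infty$. Cauchy's condensation test gives $\sum_k\varepsilon(2^k)^\kappa<\infty$. Take $R=4$ and $\alpha_i(t)=1-\varepsilon(t)\ge1/2$.

Condition on a history up to the start of epoch $k$ in which all earlier epochs are regular. With probability at least $2^{-(2\kappa+1)}$, all members move at their first opportunity, and the epoch is regular.

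For all large $k$, (8) shows that the allowance is $\kappa-1$, so an irregular epoch needs $\kappa$ hesitations. List the decisions of unsatisfied members in the epoch by stage, and within a stage by player index. By the proof of Claim 6.5, no member moves twice before the $\kappa$th hesitation, and the member who makes that hesitation has not yet moved. So at most $2\kappa$ moves precede it, and $\kappa$ of the first $3\kappa$ decisions are hesitations. By (8), each decision is a hesitation with conditional probability at most $\varepsilon(2^k)$. The epoch is therefore irregular with probability at most

$$\binom{3\kappa}{\kappa}\varepsilon(2^k)^\kappa.$$

These bounds are summable in $k$, and each conditional probability of regularity is at least $2^{-(2\kappa+1)}$. Hence all epochs are regular with positive probability. On that event the outsider almost surely switches infinitely often. □

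*Proof of Theorem 2.3, part 2:* Take $\kappa=1$, which gives four players. Given that the earlier epochs are regular, an epoch is regular with probability at least $\varepsilon^3$, since it suffices that the three members move at once.

If epochs $0,\dots,k-1$ are regular, then epoch $k$ opens with $X_k+1$ plays of a unanimous profile, which is not an equilibrium. By (8),

$$\mathbf{Pr}\big[T\ge(R/2)^k\big]\ge\varepsilon^{3k}.$$

Thus $\mathbf E[T^q]\ge\big(\varepsilon^3(R/2)^q\big)^k$ for every $k$. Choosing $R$ with $\varepsilon^3(R/2)^q>1$ gives $\mathbf E[T^q]=\infty$. □
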